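# Feature Collapse in Clustered Discriminant Regression and its Consequences for Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered discriminant regression (CDR) divides $m$ of the $P$ variables into $K$ clusters and fits an $L$-class ridge regression in each. Its purpose is to extract $KL$ features where ordinary discriminant regression extracts $L$. This paper asks how many features an optimal solution really extracts. For Gaussian perturbations of arbitrary data of moderate norm, the answer is $L$. With $N$ samples, each of the other $(K-1)L$ singular values of the feature matrix equals $K^{-(1+o(1))m/((K-1)NL)}$. The result covers optimal variable selection and allows $N$ to be as large as $P$ divided by a power of $\log P$. In contrast, the singular values produced by the greedy CDR algorithm are at least inverse polynomial. Two consequences for classification are proved. Nearest neighbors on the optimal features makes the same predictions as on unclustered features. Linear discriminant analysis on the optimal features has error tending to $1/2$, in a model where unclustered regression has error tending to zero.**

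***Note to Practitioners*—It is tempting to improve CDR by replacing its greedy algorithm with an exact solver. This paper shows that doing so can be harmful when variables far outnumber samples and the clusters have the same size and penalty. The clusters then give almost identical features on the training data, but different features on new data. The singular values of the training feature matrix should be inspected before using a classifier that inverts its covariance.**

***Index Terms*—Discriminant regression, Feature fusion, Smoothed analysis, Vector balancing, Greedy algorithm, Linear discriminant analysis (LDA).**

## NOMENCLATURE

| | |
|---|---|
| $N,P,K,L$ | Numbers of samples, variables, clusters and classes |
| $X,\ X_i,\ X_G$ | $N\times P$ data matrix, its $i$th column, its columns in $G$ |
| $Y,\ Y_t$ | $N\times L$ class indicator matrix, its $t$th column |
| $g_j,\ m$ | Size of cluster $j$, and $m=\sum_j g_j$ |
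| $\lambda,\ a$ | Ridge penalty, and $a=N\lambda$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_2$ | Euclidean (Frobenius) norm, spectral norm |
| $s_k(\cdot),\ s_{\min}(\cdot)$ | $k$th largest and smallest singular value |
| $\operatorname{vol}(\cdot)$ | Product of the singular values of a tall matrix |
| $\theta_1,\ \theta_P$ | $\max_i\lVert X_i\rVert^2$ and $\lVert X\rVert_2^2$ |
| $\rho$ | $P/\log^3P$ |
| $\Gamma$ | $m\log K/((K-1)NL)$ |

## I. Introduction

Classification with many more variables than samples usually begins with feature extraction. Penalized discriminant regression (pDR) regresses $Y$ on a set $G$ of variables with a ridge penalty and keeps the fitted values. With

$$A_G=aI+X_GX_G^\top,\qquad R_G=A_G^{-1}Y,$$

its projection matrix $W_G$ is $X_G^\top R_G$, padded with zero rows outside $G$. Its features are

$$F_G=XW_G=Y-aR_G .$$

There are only $L$ of them.

Shen, Xie and Kong [1] identified this limit as a cause of underfitting and proposed CDR to remove it. With a common penalty, CDR chooses disjoint clusters $\mathcal G=(G_1,\dots,G_K)$ with $|G_j|\le g_j$ to minimize the total ridge loss

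$$v(\mathcal G)=\lambda\sum_{j=1}^K\operatorname{Tr}(Y^\top R_{G_j}).\tag{1}$$

It then passes the fused matrix $F=[F_{G_1},\dots,F_{G_K}]$ to a classifier.

The matrix $F$ has $KL$ columns, but nothing in (1) asks them to differ. The objective of this paper is to determine how many distinct features an optimal solution provides, and how classifiers behave on them. There are three contributions.

(i) At the optimum, all $K$ feature blocks collapse onto a single pDR block. The exact exponential rate is found for every remaining singular value.

(ii) The greedy algorithm of [1] does not collapse. However, the extra features of any algorithm are bounded by its optimization error, up to an exponentially small term.

(iii) Optimal clustering has no effect on nearest neighbors, and it reduces LDA to guessing in a standard Gaussian model.

Section II reviews related work, and Section III gives the model and an equivalent formulation. Sections IV and V state the results. Section VI evaluates the exponent at practical sizes, and Section VII concludes. All proofs are in the appendices.

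## II. Research Background

Section II-A concerns regression on subsets of variables, and Section II-B concerns balancing. Section II-C explains what these results leave open.

### A. Regression on Subsets of Variables

For $K=1$, problem (1) is sparse ridge regression, for which exact and approximate algorithms are known [2]–[4]. For general $K$, the guarantees in [1] compare the greedy objective and coefficients with the optimal ones.

Ensembles of least-squares fits on random subsets can match optimally tuned ridge regression [5]. Split regularized regression encourages several models to use different variables [6]. These works do not determine the spectrum of the fused features of an optimal partition.

### B. Vector Balancing and Smoothed Analysis

Random numbers can be split into two groups with exponentially close sums [7]. For $m$ independent Gaussian vectors in dimension $d=o(m)$, the optimal imbalance per coordinate has order $\sqrt m\,2^{-m/d}$ [8], [9]. The factor $\log K/(K-1)$ appears in the statistical mechanics of splitting numbers into $K$ groups [10].

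In the smoothed model [11], an arbitrary input is perturbed by noise. Bansal *et al.* [12] obtained inverse polynomial imbalance for two groups in that model.

The proofs below borrow Fourier inversion for discrepancy [13], isolation of an optimum by noise [14], [15], and lower bounds for band-limited functions through analyticity [16].

### C. Research Gap Identification

These balancing results concern independent vectors. The vectors that CDR balances are quadratic in the data, and each depends on all selected variables through a ridge residual. The selected set is itself the solution of an optimization problem. Moreover, the behavior of LDA depends on the direction of the optimal imbalance as well as its size. To my knowledge, neither the collapse nor its effect on classification has been studied.

## III. Model and Equivalent Formulation

### A. Smoothed Data

**Assumption 1.** *The integers $K,L\ge2$ and the constants $\alpha,\beta>0$ are fixed, and $P\to\infty$. Every class is nonempty, $g_j\in\{g,g+1\}$ for all $j$, and*

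$$\alpha P\le m\le P,\qquad N\ge\log P,\qquad P^{-\beta}\le\lambda\le P^\beta .$$

*The data are $X=M+Z$, where $Z$ has independent standard normal entries and $M$ is any fixed matrix with*

$$\big(\sqrt N+\max_i\|M_i\|\big)\big(\sqrt P+\|M\|_2\big)\le\rho .\tag{2}$$

The matrix $M$ may depend on the labels in any way. For $N\le P^{1/2-\epsilon}$, condition (2) admits every $M$ with bounded entries. For $N\le P/\log^7P$, it admits every $M$ whose column norms and spectral norm have the same order as those of the noise. Nearly equal cluster sizes are the choice made in the case studies of [1].

Almost surely, adding a variable to a cluster strictly lowers its loss. Hence a *clustering* will always have $|G_j|=g_j$.

"With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the inputs allowed by Assumption 1. The letters $C,c$ denote positive constants that may change between occurrences. Since (2) implies $N\le P/\log^6P$,

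$$P^C=e^{o(\Gamma)},\qquad \Gamma=o(P),\qquad P^{CN}=e^{o(\rho)} .\tag{3}$$

### B. Equivalent Formulation

For a set $S$ of variables, define

$$\bar A_S=aI+\tfrac1KX_SX_S^\top,\qquad \bar R_S=\bar A_S^{-1}Y,$$

$$\bar F_S=Y-a\bar R_S,\qquad \bar v(S)=K\lambda\operatorname{Tr}(Y^\top\bar R_S).$$

Thus $\bar F_S$ is the pDR feature matrix on $S$ with penalty $K\lambda$. The next identity separates (1) into a selection term and a balancing term.

**Lemma 1.** *For any data and any clustering with union $S$, let $E_j=(A_{G_j}-\bar A_S)\bar R_S$. Then*

$$v(\mathcal G)=\bar v(S)+\lambda\sum_j\|A_{G_j}^{-1/2}E_j\|^2,$$

*and*

$$\sum_{k>L}s_k(F)^2\le\sum_j\|F_{G_j}-\bar F_S\|^2\le N\big(v(\mathcal G)-\bar v(S)\big)\le\sum_j\|E_j\|^2.\tag{4}$$

*Proof:* Appendix A. ∎

Once the variables are selected, the objective therefore penalizes differences between the feature blocks. The question is how small these differences can be made.

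## IV. Number of Extracted Features

Let $v^*$ be the optimum of (1), and let $S^*$ minimize $\bar v$ over sets of size $m$. The symbols $\bar A,\bar R,\bar F$ without subscript refer to $S^*$.

**Theorem 1.** *Under Assumption 1, w.h.p. every optimal clustering has union $S^*$ and satisfies $s_L(F)\ge P^{-C}$,*

$$\max_j\|F_{G_j}-\bar F\|=e^{-(1+o(1))\Gamma},$$

$$s_k(F)=e^{-(1+o(1))\Gamma}\qquad\text{for every }L<k\le KL .$$

*Moreover, $v^*-\bar v(S^*)=e^{-(2+o(1))\Gamma}$.*

*Proof:* Appendix C. ∎

The exponent has a simple interpretation. There are about $K^m$ clusterings of $S^*$, and agreement of the blocks imposes about $(K-1)NL$ equations. The theorem says that the optimizer uses essentially all of its freedom to satisfy them.

In the greedy algorithm of [1], the clusters take turns until they are full. On its turn, cluster $G$ takes the unused variable with the largest score

$$\frac{\|R_G^\top X_i\|^2}{1+X_i^\top A_G^{-1}X_i}=\operatorname{Tr}(Y^\top R_G)-\operatorname{Tr}(Y^\top R_{G\cup\{i\}}).\tag{5}$$

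**Theorem 2.** *Under Assumption 1, w.h.p. the greedy clustering satisfies $s_{KL}(F)\ge P^{-C}$. In addition, w.h.p. every clustering satisfies*

$$\sum_{k>L}s_k(F)^2\le N\big(v(\mathcal G)-v^*\big)+e^{-(2+o(1))\Gamma}.$$

*Proof:* Appendix D. ∎

So the greedy algorithm does extract $KL$ features at polynomial precision, and it can do so only because it misses the optimum.

## V. Consequences for Classification

A new sample $x\in\mathbb R^P$ has fused features $(W_{G_j}^\top x)_{j\le K}$. Two of the classifiers used in [1] are considered.

### A. Nearest Neighbors

**Theorem 3.** *Under Assumption 1, let $x\sim\mathcal N(\mu,I_P)$ be independent of $X$, with $\|\mu\|\le P$. Rank the training samples by their Euclidean distance from $x$ in feature space. W.h.p., the optimal CDR features and the pDR features on $S^*$ with penalty $K\lambda$ give the same ranking. Hence they give the same $k$-nearest-neighbor vote for every $k$.*

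*Proof:* Appendix E. ∎

### B. Linear Discriminant Analysis

Let $L=2$ and $y=Y_1-Y_2$. Write the least-squares fit of $y$ on the fused features, with an intercept, as

$$\hat y=b_0\mathbf 1+\sum_jF_{G_j}b_j=b_0\mathbf 1+Xw,\qquad w=\sum_jW_{G_j}b_j .$$

The vector $(b_1,\dots,b_K)$ is proportional to Fisher's direction [17, Sec. 4.3]. LDA therefore compares $w^\top x$ with a threshold.

**Theorem 4.** *Let $L=2$ and use the optimal clustering.*

*(i) Under Assumption 1, w.h.p. $\|w\|\ge e^{(1-o(1))\Gamma}$.*

*(ii) Keep the conditions on $K,g_j,m,\lambda$, and let $\log P\le N\le P/\log^7P$. Draw two class means independently from $\mathcal N(0,\frac2NI_P)$. Let each sample be its class mean plus standard normal noise, with $N/2$ training samples per class and equally likely test classes. Conditionally on the training data, w.h.p. the test error of LDA on the fused features is within $e^{-(1-o(1))\Gamma}$ of $1/2$, for every threshold. In the same model, pDR on all variables, predicting the class with the larger feature, has test error $o(1)$.*

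*Proof:* Appendix F. ∎

The model in (ii) is a random-effects model of the kind studied in [18]. LDA is known to fail when it receives far more features than samples [19]. Here it fails with a fixed number $2K$ of features while $N\to\infty$.

## VI. Numerical Illustration

Table I evaluates $\Gamma$ at problem sizes reported in [1]. No experiments were run. The theorems are asymptotic and do not certify these sizes, so the table only suggests where to look for the effect.

TABLE I
VALUES OF THE EXPONENT $\Gamma$

| Data | $m$ | $N$ | $L$ | $K=2$ | $K=5$ | $K=20$ |
|---|---|---|---|---|---|---|
| Arcene, 20% training | 3500 | 40 | 2 | 30.3 | 17.6 | 6.9 |
| Arcene, 60% training | 3500 | 120 | 2 | 10.1 | 5.9 | 2.3 |
| Metal printing, 70% training | 1600 | 252 | 3 | 1.5 | 0.9 | 0.3 |

The exponent is largest with few samples and a few large clusters.

## VII. Conclusion

On smoothed high dimensional data, optimal CDR returns $K$ near copies of one pDR feature matrix, with differences of size $e^{-(1+o(1))\Gamma}$. Nearest neighbors ignores these differences, and LDA amplifies them. The additional training features that motivate CDR arise from inexact optimization.

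Three questions remain. The first is the behavior for growing $K$ or unequal penalties. The second is the test error of LDA on the greedy features. The third is how much collapse a polynomial-time solver can produce, since the proof of Theorem 1 gives no efficient algorithm.

## APPENDIX A
## PROOF OF LEMMA 1

Since $E_j=A_{G_j}(\bar R_S-R_{G_j})$ and $\sum_jA_{G_j}=K\bar A_S$,

$$\begin{aligned}\sum_j\|A_{G_j}^{-1/2}E_j\|^2&=\sum_j\operatorname{Tr}\big(\bar R_S^\top A_{G_j}\bar R_S-2Y^\top\bar R_S+Y^\top R_{G_j}\big)\\&=\big(v(\mathcal G)-\bar v(S)\big)/\lambda .\end{aligned}$$

The first inequality in (4) holds because $[\bar F_S,\dots,\bar F_S]$ has rank at most $L$. The other two follow from $F_{G_j}-\bar F_S=aA_{G_j}^{-1}E_j$ and $A_{G_j}\succeq aI$. ∎

## APPENDIX B
## AUXILIARY ESTIMATES

We have $\|A_G^{-1}\|_2\le1/a$, $\|A_G^{-1}X_G\|_2\le a^{-1/2}$ and $\|X_G^\top A_G^{-1}X_G\|_2\le1$. Hence $R_G,F_G,v,\bar v$ and their first two derivatives in $X$ are bounded by $P^C$ on all of $\mathbb R^{N\times P}$. If $\|X\|\le P$, all singular values of $A_G,R_G,\bar A_S,\bar R_S$ lie in $[P^{-C},P^C]$. These facts and (3) are used without further comment.

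For $i\in G_j$ and $i\in S$, respectively,

$$\nabla_{X_i}v(\mathcal G)=-2\lambda R_{G_j}R_{G_j}^\top X_i,\qquad \nabla_{X_i}\bar v(S)=-2\lambda\bar R_S\bar R_S^\top X_i.\tag{6}$$

The gradients vanish at unselected variables.

For symmetric $Q$ and $x\sim\mathcal N(\mu,\sigma^2I)$, diagonalizing $Q$ gives

$$|\mathbb E e^{\mathrm ix^\top Qx}|\le\det(I+4\sigma^4Q^2)^{-1/4}\le(2\sigma^2\|Q\|)^{-1/2}.\tag{7}$$

**Lemma 2.** *For some constant $\kappa>0$, the following event $\mathcal E$ holds w.h.p.*

*(E1) $\sqrt{\theta_1\theta_P}\le9\rho$. In particular, $\theta_1\le9\rho$ and $\|X\|\le P$.*

*(E2) $X_GX_G^\top\succeq I$ whenever $|G|\ge P/\log P$.*

*(E3) For every real $\phi$ and every symmetric $Q$ of rank at most $2L$ with $1/K\le\|Q\|\le P^{\log P}$, at most $\alpha P/4$ of the numbers $X_i^\top QX_i+\phi$ lie within $\kappa$ of $2\pi\mathbb Z$.*

*Proof:* W.h.p., $\max_i\|Z_i\|\le3\sqrt N$ and $\|Z\|_2\le3\sqrt P$. With (2), this gives (E1).

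For a fixed unit vector $u$, each event $|u^\top X_i|\le2/\log^2P$ has probability at most $2/\log^2P$. By Chernoff's bound, more than $P/(2\log P)$ of them occur with probability at most $e^{-cP/\log P}$. Take a union bound over a $P^{-2}$-net of the sphere, which has $P^{CN}$ points. It follows that $\|X_G^\top u\|^2\ge P/(2\log^5P)$ for all unit $u$ and all $G$ in (E2).

The Fejér kernel $\sum_{|l|<k}(1-|l|/k)e^{\mathrm ilz}$ is nonnegative, and is at least $4k/\pi^2$ for $|z|\le\pi/k$. Set $\kappa=\pi/(2k)$. By (7), each number in (E3) lies within $2\kappa$ of $2\pi\mathbb Z$ with probability at most $C/\sqrt k$. Choose $k$ to make this at most $\alpha/8$. Hoeffding's inequality gives failure probability $e^{-cP}$ for fixed $(Q,\phi)$. A $P^{-3}$-net of these pairs, with $\phi$ taken modulo $2\pi$, has $e^{CN\log^2P}=e^{o(P)}$ points. This proves (E3). ∎

**Lemma 3.** *For each $C_0>0$ there is $C_1$ with the following property. Let $x\sim\mathcal N(\mu,\sigma^2I_N)$ with $\sigma\ge P^{-C_0}$. Let $P^{-C_0}I\preceq A\preceq P^{C_0}I$, and let $B$ be symmetric and singular with $\|B\|_2\ge P^{-C_0}$. Then, for every real $b$,*

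$$\Pr\Big(\|x\|\le P,\ \Big|\frac{x^\top Bx}{1+x^\top A^{-1}x}-b\Big|\le P^{-C_1}\Big)\le P^{-3}.$$

*Proof:* Put $Q=B-bA^{-1}$. Testing on a null vector of $B$ and using the triangle inequality gives

$$\|Q\|_2\ge\max\{|b|P^{-C_0},\,P^{-C_0}-|b|P^{C_0}\}\ge P^{-3C_0}/2 .$$

The event implies $|x^\top Qx-b|\le\epsilon$, where $\epsilon=2P^{C_0+2-C_1}$. Esseen's inequality bounds the probability of this by $C\epsilon\int_{|t|\le1/\epsilon}|\mathbb Ee^{\mathrm itx^\top Qx}|\,dt$. By (7), that is at most $C(\epsilon/(\sigma^2\|Q\|))^{1/2}$. Take $C_1$ large. ∎

The next lemma is an isolation statement in the spirit of [14], [15], for nonlinear objectives.

**Lemma 4.** *Let $\{f_\omega\}$ be a finite family of smooth functions of $X$ whose values and second derivatives are bounded by $\Lambda$. Let $\zeta>0$. With probability at least $1-4/P$, every minimizer $\omega^*$ of $f_\omega(X)$ and every $\omega$ satisfy*

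$$\|\nabla f_\omega-\nabla f_{\omega^*}\|_\infty\ge\zeta\quad\Longrightarrow\quad f_\omega-f_{\omega^*}\ge\frac{\zeta^2}{2\Lambda P^3},$$

*where $\|\cdot\|_\infty$ is the largest absolute entry.*

*Proof:* Let $f=\min_\omega f_\omega$ and $\tau=\zeta/(\Lambda P^3)$. For a coordinate direction $e$, put

$$D_e=2f(X)-f(X+\tau e)-f(X-\tau e)+\Lambda\tau^2 .$$

Taylor expansion of $f_{\omega^*}$ gives $D_e\ge0$. Moving the second difference onto the normal density, whose second derivative has $L^1$ norm below one, gives $\mathbb ED_e\le2\Lambda\tau^2$.

If the implication fails, then $f_\omega-f_{\omega^*}<\tau\zeta/2$, and $\partial_ef_\omega\le\partial_ef_{\omega^*}-\zeta$ for some signed coordinate direction $e$. Bound $f(X+\tau e)$ using $f_\omega$, and $f(X-\tau e)$ using $f_{\omega^*}$. This gives $D_e\ge\tau\zeta/2$. Markov's inequality and a union bound over the $NP$ coordinates finish the proof. ∎

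**Lemma 5.** *W.h.p., $\|\bar R^\top X_i\|\ge P^{-C}$ for all $i\in S^*$, and $\bar v(S)\ge\bar v(S^*)+P^{-C}$ for every other set $S$ of size $m$.*

*Proof:* For $i\notin T$, the Sherman–Morrison formula gives

$$\bar v(T)-\bar v(T\cup\{i\})=\frac{\lambda\|\bar R_T^\top X_i\|^2}{1+X_i^\top(K\bar A_T)^{-1}X_i}=\lambda\big(1+X_i^\top(K\bar A_T)^{-1}X_i\big)\|\bar R_{T\cup\{i\}}^\top X_i\|^2 .$$

Let $T_i$ minimize $\bar v$ among sets of size $m-1$ that omit $i$. It is independent of $X_i$. By Lemma 3, w.h.p. adding $i$ to $T_i$ gains at least $P^{-C}$, for every $i$. Hence, for $i\in S^*$,

$$\bar v(S^*)\le\bar v(T_i)-P^{-C}\le\bar v(S^*\setminus\{i\})-P^{-C}.$$

The first display with $T=S^*\setminus\{i\}$ now gives the first claim.

Any other $S$ omits some $i\in S^*$. By (6), the gradients of $\bar v(S)$ and $\bar v(S^*)$ then differ by at least $P^{-C}$ in some entry. Lemma 4 gives the second claim. ∎

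*Splitting the noise.* Let $\sigma=P^{-C_0}$ for a large constant $C_0$. Write

$$X=X'+\sigma Z_2,\qquad X'=M+\sqrt{1-\sigma^2}\,Z_1,$$

with $Z_1,Z_2$ independent copies of $Z$. W.h.p., $\|X-X'\|\le\sigma P$. By Lemma 5, if $C_0$ is large enough, then w.h.p. $X$ and $X'$ have the same optimal set.

We may therefore take $S^*$ to be the set computed from $X'$. We may also assume $\max_i\|X_i'\|^2\le C\rho$. Let $\Pr'$ and $\mathbb E'$ denote conditioning on $X'$. Under $\Pr'$, the set $S^*$ is fixed and the columns are independent Gaussian vectors with covariance $\sigma^2I$.

**Lemma 6.** *The following bounds hold for sets and matrices that are fixed given $X'$.*

*(i) If $R,V\in\mathbb R^{N\times L}$, $s_L(R)\ge P^{-C}$ and $\epsilon>0$, then*

$${\Pr}'\big(X_GX_G^\top\succeq I,\ \|X_GX_G^\top R-V\|\le\epsilon\big)\le(P^C\epsilon)^{(N-L)L}.$$

*(ii) If $G_1,\dots,G_J$ are disjoint sets of size at least $P/\log P$, with $J\le K$, and $0<\epsilon<1$, then*

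$${\Pr}'\big(\mathcal E,\ \operatorname{vol}[Y,F_{G_1},\dots,F_{G_J}]\le\epsilon\big)\le P^{CN}\epsilon^{N-C}.$$

*Proof:* (i) Condition on $B=X_G^\top R$. On the event, $s_L(B)\ge P^{-C}$. Let $U_\perp$ be an orthonormal basis of the orthogonal complement of the columns of $R$. Then $U_\perp^\top X_G$ is independent of $B$. So $U_\perp^\top X_GB$ has $N-L$ independent Gaussian rows with covariance $\sigma^2B^\top B$. Bounding their density proves (i).

(ii) Let $F=[F_{G_1},\dots,F_{G_J}]$, and tile $\mathbb R^{N\times JL}$ by cubes of side $\epsilon$. Keep the cubes that contain a value $F^0$ attained by $F$ on the event. For such a value, $R_j^0=(Y-F_j^0)/a$ has $s_L(R_j^0)\ge P^{-C}$. If $\mathcal E$ holds and $F$ lies in the same cube, then

$$\|X_{G_j}X_{G_j}^\top R_j^0-F_j^0\|=\|A_{G_j}(R_j^0-R_{G_j})\|\le P^C\epsilon\quad\text{for all }j .$$

By (i) and independence, each cube contributes at most $(P^C\epsilon)^{J(N-L)L}$.

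The kept cubes lie in the set where $\|F\|\le P^C$ and $\operatorname{vol}[Y,F]\le P^C\epsilon$. This is because $\operatorname{vol}$, the norm of an exterior product, is $P^C$-Lipschitz on such a ball. Now $\operatorname{vol}[Y,F]$ is $\operatorname{vol}(Y)\ge1$ times the product of the distances of the columns of $F$ from the spans of the preceding columns. Each span has codimension greater than $q=N-(K+1)L$. Integrating one column at a time gives

$$\int_{\|F\|\le P^C}\operatorname{vol}[Y,F]^{-q}\,dF\le P^{CN}.$$

Hence at most $P^{CN}\epsilon^{q-JNL}$ cubes are kept, which proves (ii). ∎

Apply (ii) with $J=1$, the set $S^*$ and penalty $K\lambda$. Since all singular values are at most $P^C$, w.h.p.

$$s_{\min}[Y,\bar F]\ge P^{-C}.\tag{8}$$

## APPENDIX C
## PROOF OF THEOREM 1

Fix $\gamma\in(0,1)$ and put $\eta=e^{-(1-\gamma)\Gamma}$. Constants may depend on $\gamma$. Steps 1–4 show that w.h.p. some clustering of $S^*$ has

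$$\max_j\|E_j\|\le P^C\eta.\tag{9}$$

Step 5 deduces the theorem.

Given $X'$, divide $S^*$ into three parts.

- The *reserve* $S_1$ has $r=\lceil P/\sqrt{\log P}\rceil$ blocks. Each block consists of $K$ packets of $L+1$ variables. A block gives one packet to each cluster, in one of the $K$ cyclic rotations.
- One *leftover* variable is given to each cluster with $g_j=g+1$.
- The *bulk* $S_0$ has the remaining $m_0=(1-o(1))m$ variables. It will be split equally among the clusters.

For a fixed $R\in\mathbb R^{N\times L}$ of rank $L$, choose an orthonormal basis $U$ of its column space. Define

$$\mathcal V=\{V\in\mathbb R^{N\times L}:U^\top V\text{ is symmetric}\},\qquad\mathcal H=\Big\{t\in\mathcal V^K:\sum_jt_j=0\Big\}.$$

The *imbalance* of an assignment $\chi$ of some variables to clusters is the point $t(\chi)\in\mathcal H$ with

$$t(\chi)_j=\sum_i\big(1\{\chi_i=j\}-1/K\big)X_iX_i^\top U .$$

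It is additive over disjoint sets of variables. For a clustering of $S^*$, it equals $((A_{G_j}-\bar A)U)_j$.

For $V\in\mathcal V$, we have $\langle V,X_iX_i^\top U\rangle=X_i^\top QX_i$ with $Q=(VU^\top+UV^\top)/2$. This matrix satisfies

$$\operatorname{rank}Q\le2L,\qquad\|V\|/\sqrt2\le\|Q\|\le\|V\|.\tag{10}$$

Let $\nu$ be the law of the imbalance of a uniformly random equal split of the bulk, with the data held fixed. Let $h$ be the density of $\nu*\mathcal N(0,\eta^2I)$ on $\mathcal H$. Its Fourier transform is $\hat h(\xi)=\hat\nu(\xi)e^{-\eta^2\|\xi\|^2/2}$. Write $h=h_0+h_1$, where $h_0$ collects the frequencies $\|\xi\|\le1$.

**Step 1: High frequencies.** Put $T=P^2/\sigma^2$. To $\xi\in\mathcal H$ attach the graph on $\{1,\dots,K\}$ that joins $j$ and $k$ when $\|\xi_j-\xi_k\|\le T$.

Suppose the graph has $q\ge2$ components, of sizes $k_1,\dots,k_q$. For independent equal splits $\chi,\chi'$,

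$$\mathbb E'|\hat\nu(\xi)|^2=\mathbb E_{\chi,\chi'}\prod_{i\in S_0}\mathbb E'\exp\big(\mathrm i\langle\xi_{\chi_i}-\xi_{\chi'_i},X_iX_i^\top U\rangle\big).$$

By (7) and (10), a factor has modulus at most $1/P$ when $\chi_i$ and $\chi_i'$ lie in different components.

The sequence of components of $\chi'$ is uniform over $m_0!/\prod_l(m_0k_l/K)!\ge P^{-C}e^{m_0H}$ sequences, where

$$H=\log K-\frac1K\sum_lk_l\log k_l\ge\frac{q-1}{K-1}\log K .$$

The inequality uses $k\log k\le\frac{k-1}{K-1}K\log K$, which follows from convexity. For fixed $\chi$, the sum of $P^{-\text{number of disagreements}}$ over all sequences is at most $(1+K/P)^{m_0}\le e^K$. Therefore

$$\mathbb E'|\hat\nu(\xi)|^2\le P^CK^{-m_0(q-1)/(K-1)}.$$

Next, integrate $e^{-\eta^2\|\xi\|^2}$ over the frequencies with this graph. Extend a spanning forest of the graph to a spanning tree, and use the $K-1$ differences along the tree as coordinates. The Jacobian is at most $C^N$. Of these differences, $K-q$ have norm at most $T$. Each of the other $q-1$ contributes at most $(C/\eta)^{NL}$. The integral is thus at most

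$$P^{CN}\eta^{-(q-1)NL}=P^{CN}K^{(1-\gamma)m(q-1)/(K-1)}.$$

Let $\mathcal J(R)$ be the integral of $|\hat h|^2$ over all frequencies with a disconnected graph. The last two displays give $\mathbb E'\mathcal J(R)\le e^{-2c_1P}$ for some $c_1>0$. Call $R$ *good* if $\mathcal J(R)\le e^{-c_1P}$. This property depends only on the bulk, and

$${\Pr}'(R\text{ is not good})\le e^{-c_1P}.\tag{11}$$

Now suppose the graph is connected and $\|\xi\|>1$. These frequencies fill a region of volume at most $P^{CN}$. Some pair satisfies $K^{-1/2}\le\|\xi_j-\xi_k\|\le KT$. A uniform assignment is an equal split with probability at least $P^{-C}$. Writing the indicator of that event as a Fourier integral gives

$$|\hat\nu(\xi)|\le P^C\max_{\phi\in\mathbb R^K}\prod_{i\in S_0}\Big|\frac1K\sum_{l=1}^K\exp\big(\mathrm i\langle\xi_l,X_iX_i^\top U\rangle+\mathrm i\phi_l\big)\Big| .$$

On $\mathcal E$, by (E3) and (10), at least $\alpha P/2$ factors are at most $(K-2+2\cos(\kappa/2))/K<1$. So $|\hat\nu(\xi)|\le e^{-cP}$.

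By Plancherel's theorem, there is $c_2>0$ such that, on $\mathcal E$, every good $R$ satisfies

$$\int_{\mathcal H}h_1^2\le e^{-3c_2P}.\tag{12}$$

**Step 2: Low frequencies.** For each $j$, the indicators $1\{\chi_i=j\}$ of a random equal split have covariance matrix at most $2I/K$. Hence, on $\mathcal E$,

$$\int\|t\|^2d\nu\le2\sum_i\|X_iX_i^\top U\|^2\le2L\theta_1\theta_P\le C\rho^2.$$

So $h$ has mass at least $1/2$ on a ball of radius $C\rho$, whose volume is at most $P^{CN}$. If (12) holds, then $h_1$ contributes $o(1)$ to this mass, by Cauchy–Schwarz. It follows that

$$h_0(t^*)\ge e^{-\rho}\quad\text{for some }\|t^*\|\le C\rho.\tag{13}$$

Also, by Fourier inversion, $h_0$ extends to an entire function with $|h_0(z)|\le e^{\|z\|}$.

**Step 3: Rotating one block.** Fix $R$, a bulk satisfying (12) and (13), and $u\in\mathcal H$ with $\|u\|\le C\rho$. Fix a block and its rotation. Let $x_j\in\mathbb R^{N\times(L+1)}$ be the packet in cluster $j$, and put $V_j=x_jx_j^\top U$. Advancing the rotation by one changes the imbalance by

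$$\Delta(x)=(V_{j-1}-V_j)_{j\bmod K}.$$

We claim that, over the noise in this block,

$${\Pr}'\big(h(u-\Delta)<e^{-c_2P}\big)\le C/P.\tag{14}$$

*The term $h_1$.* Put $B_j=x_j^\top U$. The coordinates of $V_j$ in $\mathcal V$ are $B_j^\top B_j$ and $(U_\perp^\top x_j)B_j$. For $(L+1)\times L$ matrices, the map $B\mapsto B^\top B$ sends Lebesgue measure to a constant multiple of Lebesgue measure on the positive definite cone [20, Thm. 2.1.14]. So $B_j^\top B_j$ has density at most $P^C$.

The event $s_L(B_j)<\sigma/P$ has probability at most $C/P$, since it puts some column within $\sqrt L\sigma/P$ of the span of the others. Off this event, the second coordinate has conditional density at most $P^{CN}$, as in Lemma 6(i).

Given $V_K$, the map $(V_1,\dots,V_{K-1})\mapsto\Delta$ is an affine bijection onto $\mathcal H$ with Jacobian at least $C^{-N}$. By (12), the set where $|h_1|>e^{-c_2P}$ has measure at most $e^{-c_2P}$. Therefore

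$${\Pr}'\big(|h_1(u-\Delta)|>e^{-c_2P}\big)\le C/P+P^{CN}e^{-c_2P}.$$

*The term $h_0$.* We use the following consequence of Cartan's minimum modulus estimate [21, Ch. I, Thm. 11].

> Let $\psi$ be entire, with $|\psi(0)|\ge e^{-\Lambda}$ and $|\psi(z)|\le e^\Lambda$ for $|z|\le2e\ell$. Let $0<\tau\le\ell/2$. Then $|\psi|\ge e^{-C\Lambda\log(\ell/\tau)}$ on $[0,\ell]$, outside a set of length at most $\tau$.

The function $\varphi(x)=h_0(u-\Delta(x))$ is entire in the entries of the block, and $|\varphi(x)|\le e^{C\rho+C\|x\|^2}$. To find a point where it is not small, put

$$V_j^*=C_1\rho U-\sum_{k\le j}(u-t^*)_k,\qquad x_j^*=\big[V_j^*(U^\top V_j^*)^{-1/2},\ 0\big],$$

where $C_1$ is large enough that $U^\top V_j^*\succeq\rho I$. Then $x_j^*x_j^{*\top}U=V_j^*$, so $\Delta(x^*)=u-t^*$. Thus $\varphi(x^*)\ge e^{-\rho}$ and $\|x^*\|^2\le C\rho$. The mean $x'$ of the block also has $\|x'\|^2\le C\rho$.

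Apply the estimate on the ray from $x^*$ through $x'$, with $\ell=C\sqrt\rho$, $\tau=\sigma/P$ and $\Lambda=C\rho$. It gives a real point $x''$ with

$$\|x''-x'\|\le2\sigma/P,\qquad|\varphi(x'')|\ge e^{-C\rho\log P}.$$

Apply it again on every ray from $x''$, now with $\Lambda=C\rho\log P$. Under $\mathcal N(x'',\sigma^2I)$, the distance from $x''$ is independent of the direction. It has density at most $1/\sigma$, and it exceeds $\ell$ with probability at most $1/P$. Hence, except with probability $2/P$,

$$|\varphi(x)|\ge e^{-C\rho\log^2P}=e^{-CP/\log P}\ge2e^{-c_2P}.$$

Moving the mean back to $x'$ changes probabilities by at most $C/P$. Since $h=|h_0+h_1|$, claim (14) follows.

Call the trial *successful* if $h(u-\Delta)\ge e^{-c_2P}$. In that case, some equal split of the bulk has imbalance within $P\eta$ of $u-\Delta$. Otherwise we would have $h(u-\Delta)\le\eta^{-KNL}e^{-P^2/2}\le e^{CP-P^2/2}$.

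**Step 4: Dependence on the residual.** Let $\mathcal R$ be an $\eta$-net of the set $\{R:\|R\|\le P^C,\ s_L(R)\ge P^{-C}\}$, which contains $\bar R$ on $\mathcal E$. We can take

$$|\mathcal R|\le(P^C/\eta)^{NL}\le e^{CP}.$$

For each $R\in\mathcal R$, take an $\eta$-net of the ball $\|u\|\le C\rho$ in $\mathcal H$, also of size at most $e^{CP}$.

Fix $R$, a net point $u$, and one of the $K^r$ choices of rotations. Given a bulk satisfying (12) and (13), the $r$ trials are independent. By (14), they all fail with probability at most

$$(C/P)^r=e^{-(1-o(1))P\sqrt{\log P}}.$$

This survives the union bound. So w.h.p. some trial succeeds for every choice of $R$, $u$ and rotations for which (12) and (13) hold.

It remains to check that the net point near $\bar R$ is good. On $\mathcal E$, the inequality $\|R-\bar R\|\le\eta$ implies $\|\bar AR-Y\|\le P^C\eta$. Given the columns outside the reserve, this confines $X_{S_1}X_{S_1}^\top R$ to a fixed ball of radius $P^C\eta$. Goodness depends only on the bulk. By (11) and Lemma 6(i), the probability that $\mathcal E$ holds and some net point within $\eta$ of $\bar R$ is not good is at most

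$$|\mathcal R|\,e^{-c_1P}(P^C\eta)^{(N-L)L}\le P^{CN}e^{L^2\Gamma-c_1P}=o(1).$$

Choose such a good $R$. Under independent uniform rotations, the imbalance of each block has mean zero. So the imbalance of the reserve has second moment at most $C\theta_1\theta_P$. The leftovers contribute at most $C\theta_1$ in norm. Hence some choice of rotations gives the reserve and leftovers a total imbalance $t_0$ with $\|t_0\|\le C\rho$.

Take a net point $u$ within $\eta$ of $-t_0$. Advance a successful block, and use the corresponding split of the bulk. The resulting clustering has imbalance $t$ with $\|t\|\le(P+1)\eta$. Finally,

$$E_j=t_jU^\top R+(A_{G_j}-\bar A)(\bar R-R),$$

which proves (9).

**Step 5: Matching bounds.** By (4) and (9), $v^*\le\bar v(S^*)+P^C\eta^2$. Lemmas 1 and 5 then force every optimal clustering to have union $S^*$. Let $\delta=\max_j\|F_{G_j}-\bar F\|$. By (4),

$$s_{L+1}(F)^2/K\le\delta^2\le N\big(v^*-\bar v(S^*)\big)\le P^C\eta^2.\tag{15}$$

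For the reverse bound, apply Lemma 6(ii) to each of the at most $K^m$ clusterings of $S^*$, with

$$\epsilon=K^{-(1+\gamma)m/N}=e^{-(1+\gamma)(K-1)L\Gamma}.$$

Since $K^mP^{CN}\epsilon^{N-C}=o(1)$, w.h.p. all of them have $\operatorname{vol}[Y,F]>\epsilon$.

At an optimum, $[Y,F]$ is within $\sqrt K\delta$ of a matrix of rank at most $2L$. So its last $(K-1)L$ singular values are at most $P^C\eta$, and the others are at most $P^C$. Dividing the volume by all but the smallest gives $s_{\min}[Y,F]\ge e^{-(1+2KL\gamma)\Gamma}$. Since $\gamma$ is arbitrary,

$$s_{KL}(F)\ge s_{\min}[Y,F]\ge e^{-(1+o(1))\Gamma}.\tag{16}$$

Together, (15) and (16) give all three exponents. The bound on $s_L(F)$ follows from (8) and (15). ∎

## APPENDIX D
## PROOF OF THEOREM 2

Break ties by the smallest index. For each $i$, consider the greedy run with variable $i$ deleted. This run is independent of $X_i$. If $i$ is an unchosen candidate at some step of the true run, the two runs agree through that step.

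Apply Lemma 3 to the score (5) of $i$, taking $b$ to be the winning score of the deleted run at that step. There are at most $P^2$ pairs of a variable and a step. So w.h.p. every winner leads by at least $P^{-C}$.

The scores are $P^C$-Lipschitz in $X$. If $C_0$ in the noise splitting is large enough, the greedy clusterings of $X$ and $X'$ therefore agree w.h.p. The latter is fixed under $\Pr'$. Lemma 6(ii) gives $\operatorname{vol}[Y,F]\ge P^{-C}$ w.h.p., and hence $s_{KL}(F)\ge P^{-C}$.

The second claim follows from (4), the inequality $\bar v(S)\ge\bar v(S^*)$, and Theorem 1. ∎

## APPENDIX E
## PROOF OF THEOREM 3

Let $\bar f_n$ be the $n$th row of $\bar F$, written as a column. We first show that these rows are separated. Condition on $X'$, fix $i\in S^*$, and put $T=S^*\setminus\{i\}$. By the Sherman–Morrison formula, for $n\ne n'$ the first coordinate of $\bar f_n-\bar f_{n'}$ is a term independent of $X_i$, plus

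$$\frac aK\,\frac{(p^\top X_i)(q^\top X_i)}{1+X_i^\top(K\bar A_T)^{-1}X_i},\qquad p=\bar A_T^{-1}(e_n-e_{n'}),\quad q=\bar R_Te_1 .$$

The quadratic form has rank at most two and norm at least $P^{-C}$. By Lemma 3, w.h.p. $\|\bar f_n-\bar f_{n'}\|\ge P^{-C}$ for all $n\ne n'$.

The pDR projection matrix is $\bar W=X_{S^*}^\top\bar R/K$, padded with zeros. It satisfies $\|\frac1K\sum_jW_{G_j}-\bar W\|\le P^C\delta$. Expand the squared CDR distance from $x$ to sample $n$ around the average of the $W_{G_j}^\top x$. W.h.p., it equals

$$K\|\bar W^\top x-\bar f_n\|^2+(\text{a term independent of }n)+O(P^C\delta).$$

Given $X$, the difference of the first terms for $n$ and $n'$ is Gaussian. Its standard deviation is $2K\|\bar W(\bar f_n-\bar f_{n'})\|$, which is at least $P^{-C}$ by (E2). So w.h.p. all these differences exceed $P^{-C}$ in absolute value. The exponentially small error cannot change their signs. ∎

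## APPENDIX F
## PROOF OF THEOREM 4

**Step 1: Stability of the optimum.** We show that, for fixed $\gamma>0$, w.h.p. one clustering is the unique optimum, up to relabeling, throughout the ball of radius $e^{-(1+\gamma)\Gamma}$ around $X$.

Let $\mathcal G^*$ be optimal, and write $R_j=R_{G_j^*}$. For $j\ne j'$ and $i\in S^*$,

$$\|(R_jR_j^\top-R_{j'}R_{j'}^\top)X_i\|\ge s_{\min}[R_j,R_{j'}]\,\|R_j^\top X_i\|\ge e^{-(1+o(1))\Gamma}.\tag{17}$$

Indeed, $aR_j=Y-F_{G_j^*}$ gives $s_{\min}[R_j,R_{j'}]\ge s_{\min}[Y,F]/a$, to which (16) applies. Also, $\|R_j^\top X_i\|\ge P^{-C}$ by Lemma 5 and Theorem 1.

Fix $\gamma'>0$ and let $\zeta=e^{-(1+\gamma')\Gamma}$. Suppose a clustering $\mathcal G$ of $S^*$ satisfies $\|\nabla v(\mathcal G)-\nabla v(\mathcal G^*)\|_\infty<\zeta$. Each $G_k$ shares at least $g/K$ variables with some $G_j^*$. By (6) and (E2), applied to these shared variables,

$$\|R_{G_k}R_{G_k}^\top-R_jR_j^\top\|\le P^C\zeta .$$

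If $G_k$ also contained some $i\in G_{j'}^*$ with $j'\ne j$, then (6) would bound the left side of (17) by $P^C\zeta$, a contradiction. So each $G_k$ lies inside a cluster of $\mathcal G^*$. Both partitions have $K$ nonempty parts, so they coincide.

Apply Lemma 4 to the family of all clusterings, and let $\gamma'$ decrease to zero. W.h.p., every different partition of $S^*$ has

$$v(\mathcal G)-v^*\ge e^{-(2+o(1))\Gamma}.$$

By Theorem 1, the quantity $\sqrt{v(\mathcal G)-\bar v(S^*)}$ then exceeds its optimal value by at least $e^{-(1+o(1))\Gamma}$. This square root is $P^C$-Lipschitz in $X$, because a nonnegative function $f$ with Hessian norm at most $\Lambda$ satisfies $\|\nabla f\|^2\le2\Lambda f$. Clusterings with another union are worse by $P^{-C}$, by Lemma 5. This proves the stability claim.

**Step 2: A collapsed direction correlates with the labels.** Number the optimal clusters by their smallest elements. Let $\Pi$ project onto the orthogonal complement of the columns of $[\mathbf 1,F_{G_1}]$, and define

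$$\Psi(X)=y^\top\Pi F_{G_2}e_1 .$$

We show that w.h.p.

$$|\Psi|\ge e^{-(1+o(1))\Gamma}.\tag{18}$$

Since $\mathbf 1=Y_1+Y_2$ and $y=Y_1-Y_2$, we have $\|\Pi y\|\ge s_{\min}[Y,F_{G_1}]$. By (8) and Theorem 1, this is at least $P^{-C}$.

With the clustering fixed, $\Pi$ does not depend on $X_{G_2}$, and

$$\nabla_{X_{G_2}}\Psi=a(pq^\top+qp^\top)X_{G_2},\qquad p=A_{G_2}^{-1}\Pi y,\quad q=R_{G_2}e_1 .$$

By (E2), w.h.p. some coordinate direction $e$ within $X_{G_2}$ has $|\partial_e\Psi|\ge P^{-C}$. The second derivative along $e$ is at most $P^C$.

Put $\epsilon=e^{-(1+3\gamma)\Gamma}$ and $\tau=e^{-(1+2\gamma)\Gamma}$. Let $\Omega_e$ be the set of data matrices for which the stability in Step 1 holds, $e$ is such a direction, and $|\Psi|\le\epsilon$.

For $X\in\Omega_e$ and $1\le k\le P^3$, the matrix $X+k\tau e$ has the same optimal clustering. Therefore

$$|\Psi(X+k\tau e)|\ge k\tau P^{-C}-P^Ck^2\tau^2-\epsilon>\epsilon .$$

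So the translates $\Omega_e+k\tau e$, for $0\le k\le P^3$, are pairwise disjoint. Each has Gaussian probability at least $\Pr(\Omega_e)-P^3\tau$. Hence $\Pr(\Omega_e)\le P^{-3}+P^3\tau$. Summing over the $NP$ directions, and letting $\gamma$ decrease to zero, proves (18).

**Step 3: Proof of (i).** Let $b=(b_1,\dots,b_K)$ and $u=\Pi F_{G_2}e_1$. The vector $u$ lies in the column space of $[\mathbf 1,F]$. The normal equations therefore give

$$\Psi=u^\top y=u^\top\hat y=u^\top\Pi Fb .$$

Since $\Pi F_{G_j}=\Pi(F_{G_j}-F_{G_1})$, both $\|u\|$ and $\|\Pi F\|$ are at most $C\delta$. By (18) and Theorem 1,

$$\|b\|\ge|\Psi|/(C\delta^2)\ge e^{(1-o(1))\Gamma}.$$

The matrices $W_{G_j}$ have disjoint row supports. So (E2) gives

$$\|w\|^2=\sum_j\|X_{G_j}^\top R_{G_j}b_j\|^2\ge P^{-C}\|b\|^2,$$

which proves (i).

**Step 4: Proof of (ii).** Let the rows of $M$ be the class means of the training samples. The numbers $\|M_i\|^2$ are independent $\chi_2^2$ variables. W.h.p., the left side of (2) is thus at most $C\sqrt{NP}\le\rho$, and (i) applies.

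Unconditionally, the columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=I+\frac2NYY^\top$ and $\Sigma Y=2Y$. For a test sample $x$ of class $t$, Gaussian conditioning gives

$$x\mid X\sim\mathcal N\big(X^\top Y_t/N,\ (1+1/N)I_P\big).\tag{19}$$

The two class-conditional laws of $w^\top x$ are therefore normal, with a common variance of at least $\|w\|^2$. Since $y^\top\mathbf 1=0$, their means differ by

$$y^\top Xw/N=y^\top\hat y/N\in[0,1].$$

Their total variation distance is at most $1/\|w\|$. So every threshold has error within $1/\|w\|$ of $1/2$.

Finally, pDR predicts by the sign of $\tilde w^\top x$, where we may use the positive rescaling

$$\tilde w=\frac{a+2P}{P}\,X^\top(aI+XX^\top)^{-1}y .$$

Since $N/P\to0$, w.h.p. $\|XX^\top/P-\Sigma\|_2=o(1)$. Using $\Sigma y=2y$ and $\Sigma\succeq I$, we obtain $\tilde w=X^\top(y+z)/P$ with $\|z\|=o(\sqrt N)$. Hence

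$$\|X\tilde w-2y\|=o(\sqrt N),\qquad\|\tilde w\|^2=O(N/P).$$

By (19), the score has mean $1+o(1)$ in the first class and $-1+o(1)$ in the second. Its variance is $o(1)$, so the error of pDR tends to zero. ∎

## REFERENCES

[1] B. Shen, W. Xie, and Z. Kong, "Clustered discriminant regression for high dimensional data feature extraction and its applications in healthcare and additive manufacturing," *IEEE Trans. Autom. Sci. Eng.*, 2021.

[2] D. Bertsimas and B. Van Parys, "Sparse high-dimensional regression: Exact scalable algorithms and phase transitions," *Ann. Statist.*, vol. 48, 2020.

[3] W. Xie and X. Deng, "Scalable algorithms for the sparse ridge regression," *SIAM J. Optim.*, vol. 30, 2020.

[4] S. Yi and Y. Li, "Relax-and-sparsify approximation algorithms for sparse ridge regression," arXiv:2611.19738, 2026.

[5] D. LeJeune, H. Javadi, and R. G. Baraniuk, "The implicit regularization of ordinary least squares ensembles," in *Proc. AISTATS*, 2020.

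[6] A.-A. Christidis, L. Lakshmanan, E. Smucler, and R. Zamar, "Split regularized regression," *Technometrics*, vol. 62, 2020.

[7] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, vol. 23, 1986.

[8] K. P. Costello, "Balancing Gaussian vectors," *Israel J. Math.*, vol. 172, 2009.

[9] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," in *Proc. COLT*, 2020.

[10] H. Bauke, S. Mertens, and A. Engel, "Phase transition in multiprocessor scheduling," *Phys. Rev. Lett.*, vol. 90, 2003.

[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[12] N. Bansal, H. Jiang, R. Meka, S. Singla, and M. Sinha, "Smoothed analysis of the Komlós conjecture," arXiv:2204.11427, 2022.

[13] R. Hoberg and T. Rothvoss, "A Fourier-analytic approach for the discrepancy of random set systems," in *Proc. SODA*, 2019.

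[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[15] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[16] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[17] T. Hastie, R. Tibshirani, and J. Friedman, *The Elements of Statistical Learning*, 2nd ed. Springer, 2009.

[18] E. Dobriban and S. Wager, "High-dimensional asymptotics of prediction: Ridge regression and classification," *Ann. Statist.*, vol. 46, 2018.

[19] P. J. Bickel and E. Levina, "Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations," *Bernoulli*, vol. 10, 2004.

[20] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

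[21] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. American Mathematical Society, 1980.
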